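# Domain Cutoffs for Doubly-Unbounded Agreement-Based Systems: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed system is doubly unbounded when neither its number of processes nor its data domain is bounded. The main theorem of Wagner, Jaber and Samanta (arXiv, May 2022) states that the safety of certain agreement-based systems of this kind can be checked with $\rho+\lambda$ data values. Here $\rho$ bounds the number of values in a designated region, and $\lambda$ bounds the number of other values in each process.

We show that this theorem is false as stated. For every $k\ge 2$, some system meets its hypotheses with $\rho=\lambda=1$ and needs $k$ values to reach an error. We then give one short proof, by coloring intervals, of two corrected forms. Under the original hypotheses, $\rho+n\lambda+1$ values suffice for $n$ processes. The original cutoff $\rho+\lambda$ holds if, in addition, the region is *separating*. Roughly, this means that from its first to its last disequality test, a value either stays in the region, or stays outside it with the only process that tests it.

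## 1 Introduction

Treating agreement protocols as primitives makes it possible to verify the applications built on them automatically, for any number of processes. The language Mercury and the tool QuickSilver [3] do this for finite-state processes. To handle infinite data, Wagner, Jaber and Samanta [1] first replace the data domain by a small one. Their Theorem 1 asserts that, for the problems they call *domain-reducible*, a domain of size $\rho+\lambda$ gives the correct verdict. Their argument is a backward simulation that uses a separate permutation for each process at each step, followed by a case analysis of the kinds of transition.

In this paper we look for a simpler argument. We cannot prove the theorem with both its hypotheses and its cutoff unchanged, because that statement is false. We prove one form that keeps the hypotheses and one that keeps the cutoff. As in [1], the data form a scalarset and safety means that no error state is reachable. The environment, which [1] omits from its proof, is taken to store no data. The argument has two ingredients.

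***Replay.*** An error execution depends on its data only through finitely many equalities and disequalities. Any new choice of values that respects them gives another error execution.

***Interval Coloring.*** Each value matters only between its first and last disequality test. Assigning small values then amounts to coloring intervals, which can be done greedily.

Our contributions are as follows.

1. **Corrected cutoffs (Sec. 4).** For a domain-reducible problem with $n$ processes, $\rho+n\lambda+1$ values suffice. If the region is separating, $\rho+\lambda$ values suffice.
2. **A sufficient condition (Sec. 5.1).** Separation holds if guards use no data disequality and each consensus decides one value. This covers the running example of [1].
3. **A counterexample (Sec. 5.2).** Under the hypotheses of [1] alone, no function of $\rho$ and $\lambda$ is a cutoff, and linear growth in $n$ cannot be avoided.

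## 2 Illustrative Overview

```
process Distinct(k)

variables
  data x, y          // initially default
  int[1,k] c         // initially 1
events
  env rz input : data
      br lock  : unit
      br show  : data

initial location Init
  on recv(input) do  x := input.payld; y := input.payld; goto Hold
location Hold
  on _ do            broadcast(lock); goto Send
  on recv(lock) do   goto Listen
location Send
  on _ do            broadcast(show[x]); goto Out
location Listen
  on recv(show) do   y := show.payld; goto Test
location Test
  on _ where x != y && c < k do
                     y := x; c := c + 1; goto Hold
location Out

// In every location, a broadcast that has no handler above
// is received by:   y := x; goto Out
```

> **Safety property.** No process ever has $c=k$.

**Fig. 1.** A process that checks that $k$ inputs are pairwise distinct.

***The System.*** Each process in Fig. 1 takes an input from the environment and keeps it in $x$. The system then runs in rounds. In each round, one process takes a lock, shows its input to the others, and leaves. Another process stays for the next round only if it finds that its own input is different.

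***Why Counting Values Is Not Enough.*** At any moment at most one value is on display, and each process holds at most one other value. The reduction of [1] therefore predicts that two values suffice. Yet a process can survive $k-1$ rounds only if $k$ inputs are pairwise distinct.

***The Repair.*** The trouble is that an input is tested once while it is private and again while it is on display. If this never happens, displayed values can be renamed from one palette of size $\rho$. All processes can then reuse a second palette of size $\lambda$ for their private values.

## 3 Problem Definition

### 3.1 Mercury Systems

We recall what we need of the semantics in [1, Sec. 3 and App. A]. A *domain* is a set $D$ with a designated element `default`. We write $M_D(n)$ for the system of $n$ processes whose data type is interpreted by $D$. The letter $\delta$ denotes an infinite domain.

***Processes.*** A local state consists of a *control part* (the location and the variables of other types) and the values of finitely many *data variables*. These initially hold `default`. A handler has a guard, an action and a parallel assignment.

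The data type is a scalarset [4], so data can only be copied and compared for equality. We put guards in disjunctive normal form and split handlers accordingly. Each guard is then a conjunction of a control predicate and *literals* $u=v$ or $u\ne v$ between data variables. A data variable can be assigned a data variable, an entry of a received payload, or `default`. Updates of the control part do not read data.

***Transitions.*** A step is an internal move, a rendezvous, a broadcast, a partition or a consensus. In every case it chooses some processes and a handler for each. The data enter the rules only through the following requirements.

- **(T1)** The chosen guards hold.
- **(T2)** Each data entry of the payload equals the variable from which its sender or proposer supplies it. An entry supplied by the environment is arbitrary.
- **(T3)** The chosen assignments are executed, and all other variables keep their values.
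- **(T4)** A consensus decides a set of values. We list this set as a payload with pairwise distinct entries, which the participants store in data variables.

***Specifications.*** We write $M_D(n)\models\Phi$ if no error state of $\Phi$ is reachable. For fixed $n$, the error condition is a finite disjunction. Each disjunct is a conjunction of a control predicate and literals between data variables of the $n$ processes.

### 3.2 The Domain Reduction Problem

A *region* $\Psi$ is a set of pairs of a local state and a data variable. For a global state $q$, let $\Pi(q[i])$ be the set of data values held by process $i$, and let

$$\Pi^\Psi(q)=\{\,q[i](v) : 1\le i\le n,\ (q[i],v)\in\Psi\,\}.$$

Following [1, Secs. 4.2 and 5.1], the problem $\langle M_\delta(n),\Phi\rangle$ is *domain-reducible*, with region $\Psi$ and bounds $\rho,\lambda$, if two conditions hold. First, every reachable state $q$ satisfies

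$$|\Pi^\Psi(q)|\le\rho \qquad\text{and}\qquad |\Pi(q[i])\setminus\Pi^\Psi(q)|\le\lambda\quad\text{for all } i. \tag{1}$$

Second, $\Psi$ covers:

- (i) the initial local states;
- (ii) the destination states of consensus actions;
- (iii) the states from which a payload is broadcast;
- (iv) the pairs that $\Phi$ reads.

Condition (iii) concerns senders only. In the running example of [1], the receiving location `Wait` lies outside the region.

The problem is to find a finite $D$ such that $M_\delta(n)\models\Phi$ if and only if $M_D(n)\models\Phi$. Theorem 1 of [1] claims that $|D|=\rho+\lambda$ always works.

## 4 Domain Cutoffs for Mercury Systems

We prove the following. The term *separating* is made precise in Definition 1.

**Theorem 1.** *Let $\langle M_\delta(n),\Phi\rangle$ be domain-reducible with region $\Psi$ and bounds $\rho,\lambda$. Let $D$ be a finite domain such that either*

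- *(a) $|D|\ge\rho+n\lambda+1$, or*
- *(b) $|D|\ge\rho+\lambda$ and $\Psi$ is separating.*

*Then $M_\delta(n)\models\Phi$ if and only if $M_D(n)\models\Phi$.*

### 4.1 Tokens and Conflicts

An *error execution* is a finite execution $q_0,\dots,q_m$ that ends in an error state, together with the choices that justify it. These choices are the handlers used, the supplier of each payload entry, and a disjunct of the error condition that holds in $q_m$.

***Slots.*** The execution has a slot $(t,i,v)$ for each time $t$, process $i$ and data variable $v$. It also has a slot for each data entry of each payload, and one slot for `default`.

***Links.*** We link the pairs of slots that are required to be equal:

- each $(0,i,v)$ and the `default` slot;
- each $(t+1,i,v)$ and the slot it is copied from, which is $(t,i,v)$ if $v$ is not assigned;
- each payload entry supplied by a process and the slot that supplies it;
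- the two sides of each literal $u=v$ in a chosen guard or the chosen disjunct.

A *token* is a connected component of the slots under links. All slots of a token carry the same value.

***Tests.*** A *test* is a requirement that two slots differ. Tests come from the literals $u\ne v$ in the chosen guards and the chosen disjunct. They also come from (T4), which we read on the variables where a participant has just stored the decided values. Every test thus compares two slots of a single state $q_t$, and we call $t$ its *time*.

Two tokens *conflict* if a test compares a slot of one with a slot of the other. No token conflicts with itself. A *coloring* of the tokens is *proper* if conflicting tokens get different colors.

**Lemma 1 (Replay).** *Take an error execution with $n$ processes over any domain, and a proper coloring of its tokens by elements of a domain $D'$. Then $M_{D'}(n)$ has an error execution with the same control parts and choices, whose values are the colors up to a permutation of $D'$.*

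*Proof.* Permute $D'$ so that the token of the `default` slot is colored `default`. Write into every slot the color of its token. Linked slots are then equal, and the two slots of each test differ. The links and tests are all that the initial condition, (T1)–(T4) and the chosen disjunct require of the data. Every other requirement concerns the control parts, which are unchanged. ∎

Call an error execution *generic* if distinct tokens carry distinct values. There are finitely many tokens, so they can be colored injectively by elements of $\delta$. Lemma 1 then gives:

> **(G)** If $M_{D'}(n)$ has an error execution for some domain $D'$, then $M_\delta(n)$ has a generic one.

In a generic execution we identify each token with its value.

### 4.2 Domain Reduction by Interval Coloring

The *span* of a tested token is the interval of times from its first test to its last. Conflicting tokens have intersecting spans, since both spans contain the time of a test between them.

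**Definition 1.** In a generic error execution of $M_\delta(n)$, a tested token $a$ is

- *shared* if $a\in\Pi^\Psi(q_t)$ for every $t$ in its span;
- *private to process $i$* if all its tests come from guards of process $i$, and $a\in\Pi(q_t[i])\setminus\Pi^\Psi(q_t)$ for every $t$ in its span.

The region $\Psi$ is *separating* if, in every such execution, each tested token is shared or private to some process.

The definition does not restrict a token outside its span. For instance, an untested proposal may win a consensus and then be tested as a shared value.

**Lemma 2 (folklore).** *If no point lies in more than $r$ members of a finite family of closed intervals, then the intervals can be colored with $r$ colors so that intersecting intervals get different colors.*

*Proof.* Color the intervals in order of their left endpoints. Each earlier interval that meets the current one contains its left endpoint. There are at most $r-1$ such intervals, so a color is free. ∎

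***Proof of Theorem 1.*** If $M_D(n)$ has an error execution, then so does $M_\delta(n)$, by (G).

Conversely, suppose that $M_\delta(n)$ has an error execution. By (G) it has a generic one, $q_0,\dots,q_m$. These states are reachable, so they satisfy (1). By Lemma 1, it is enough to color the tested tokens properly with elements of $D$. Untested tokens can take any color.

(a) Reserve one color for the token of the `default` slot, and let $a$ be any other tested token. A chain of links joins a slot of its first test to a slot of its last test, and this chain avoids the `default` slot. Such a chain cannot skip a time, because links stay within a state or within a single step. So $a$ is held by some process at every time in its span. By (1), a state holds at most $\rho+n\lambda$ values. Lemma 2 therefore colors these tokens with $\rho+n\lambda$ further colors.

(b) Choose disjoint sets $A,B\subseteq D$ of sizes $\rho$ and $\lambda$. By (1), each time lies in the spans of at most $\rho$ shared tokens, and in the spans of at most $\lambda$ tokens private to any given process. Use Lemma 2 to color the shared tokens from $A$. Use it again, for each $i$ separately, to color the tokens private to $i$ from $B$.

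Now consider two conflicting tokens. If one is shared and the other is private, their colors differ because $A\cap B=\emptyset$. If both are private, they are private to the same process, namely the one whose guard compares them. So in all remaining cases they were colored in the same application of Lemma 2. Their spans intersect, so their colors differ. ∎

***Several Data Types.*** Links and tests never mix types. If each scalarset type has its own region and bounds, we color the tokens of each type separately and apply Lemma 1 to all types at once.

## 5 The Scope of Separation

### 5.1 A Syntactic Condition

**Proposition 1.** *Suppose that no guard, in the normal form of Sec. 3.1, contains a literal $u\ne v$, and that each consensus decides a single value. Then every region satisfying (iv) is separating.*

*Proof.* All tests come from the error condition. They have time $m$, and by (iv) they compare values in $\Pi^\Psi(q_m)$. Every tested token therefore has span $\{m\}$ and is shared. ∎

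**Example 1.** The Consortium process of [1, Fig. 1] compares no data in its guards, and its consensus decides one value. With the bounds $\rho=1$ and $\lambda=2$ given there, Theorem 1(b) confirms the cutoff $3$.

We give no general procedure for deciding separation. We also make no claim about the other benchmarks of [1], whose code is not printed there.

### 5.2 The Original Hypotheses Do Not Suffice

**Theorem 2.** *Let $k\ge2$, and consider the process and the property $\Phi$ of Fig. 1.*

1. *For every $n$, the problem $\langle M_\delta(n),\Phi\rangle$ is domain-reducible with $\rho=\lambda=1$.*
2. *$M_\delta(n)\not\models\Phi$ for every $n\ge k$.*
3. *If $|D|<k$, then $M_D(n)\models\Phi$ for every $n$.*

*Proof.* Inspection of Fig. 1 shows that, over any domain, an execution is always in one of three phases.

- Before the first broadcast, every process is at `Init` or `Hold`.
- After a `lock` and until the next broadcast, the sender is at `Send`, and all other processes are at `Listen` or `Out`.
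- After a `show[a]` and until the next broadcast, every process is at `Out`, at `Hold`, or at `Test` with $y=a$.

Hence the broadcasts alternate between `lock` and `show`, and no $x$ changes after the first broadcast. Also, $x=y$ in every location except possibly `Test`.

(1) Let $\Psi$ consist of both data variables at `Init` and at `Send`, together with $y$ at `Test`. Conditions (i) and (iii) hold by this choice. Conditions (ii) and (iv) hold because there is no consensus and $\Phi$ reads no data variable.

In the three phases, the only value that can lie in $\Pi^\Psi(q)$ is, respectively, `default`, the sender's $x$, and $a$. So $\rho=1$ is a valid bound. A process at `Test` has $y\in\Pi^\Psi(q)$, and any other process has $x=y$. So $\lambda=1$ is a valid bound.

(2) Give processes $1,\dots,k$ distinct inputs. For $j=1,\dots,k-1$, let process $j$ broadcast `lock` and `show`, and then let processes $j+1,\dots,k$ pass their tests. Process $k$ ends with $c=k$.

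(3) A process at `Hold` has received every earlier `show`, and has found each payload different from its own $x$. Otherwise it would be at `Out` or still at `Test`. Its counter is one more than the number of these broadcasts.

Suppose that a process reaches $c=k$, which it does on entering `Hold`. Then there have been $k-1$ payloads $a_1,\dots,a_{k-1}$, and its own value $a_k$ of $x$ differs from all of them. For $j<k$, the sender of $a_j$ was at `Hold` with $x=a_j$ just before the $j$-th `lock`. So $a_j$ differs from $a_1,\dots,a_{j-1}$. Thus $a_1,\dots,a_k$ are distinct, and $|D|\ge k$. ∎

***Consequences.*** Taking $k=3$ refutes Theorem 1 of [1], and also its parameterized consequence, Theorem 2 of [1]. Since $k$ is arbitrary, coarser estimates of $\rho$ and $\lambda$, such as the number of data variables, do not help. Taking $k=n$ gives a system that needs $n$ values, where our Theorem 1(a) gives $n+2$.

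The example also meets the informal description of conditions (i)–(iv) in [1, Sec. 4.2]. A value received from another process is stored only inside $\Psi$, the initial values lie in $\Psi$, and being an error state does not depend on the data. Inputs from the environment are stored outside $\Psi$, just as they are in the variable `motion` of Consortium.

***Where the Earlier Argument Fails.*** The counting in [1, App. B.2] relies on the values outside the region being mapped, in all processes, into one fixed set of $\lambda$ names. The backward construction there also requires a retained value to keep its name. These two requirements can clash. When we step backward over a `lock`, the sender's $x$ leaves the region but must keep the name it had inside.

Separation excludes this system for $k\ge3$. In the execution of part (2), the second input is tested outside the region in the first round and inside it in the second.

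## 6 Parameterized Verification with Separating Regions

The bound in Theorem 1(b) does not involve $n$, so it can be combined with a process cutoff such as those of [3].

**Corollary 1.** *Suppose that, for every $n$, the problem $\langle M_\delta(n),\Phi\rangle$ is domain-reducible with a separating region and the same bounds $\rho,\lambda$. Let $D$ be a finite domain with $|D|\ge\rho+\lambda$. Let $n_0$ be a process cutoff for $M_D$, meaning that $M_D(n_0)\models\Phi$ implies $M_D(n)\models\Phi$ for all $n$. Then*

$$\forall n.\ M_\delta(n)\models\Phi \iff \forall n.\ M_D(n)\models\Phi \iff M_D(n_0)\models\Phi .$$

*Proof.* The first equivalence is Theorem 1(b), applied to each $n$. The second follows from the choice of $n_0$. ∎

## 7 Related Work

***Doubly-Unbounded Systems.*** Regions, the bounds $\rho$ and $\lambda$, and the idea of letting all processes reuse the same $\lambda$ values are due to Wagner, Jaber and Samanta [1]. Our counterexample concerns their May 2022 text. A later version appeared as [2]. We have not had access to its full text and make no claim about its hypotheses or proofs. The decidability of parameterized reachability in other models with registers is studied in [12, 13].

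***Small Data Domains.*** Scalarsets and data saturation are due to Ip and Dill [4]. Collapsing a domain by a map that is not injective goes back to Wolper's data independence [5], and the case covered by Proposition 1 is essentially his argument. Lazić and Nowak [6] give a general treatment of data independence that allows equality tests. Theorem 1(a) is the analogue, for the whole system, of the fact that a nonempty register automaton accepts a word with about as many distinct values as it has registers [7].

***Equality Logic and Coloring.*** Pnueli, Rodeh, Shtrichman and Siegel [8] derive small domains from a graph of equalities and disequalities, and Lemma 1 applies that view to an execution. Generic executions correspond to the maximally diverse interpretations of Bryant, German and Velev [9]. Lemma 2 is classical [10], and coloring live ranges is familiar from register allocation [11]. What this paper adds is the counterexample, the separation condition, and the use of these standard tools in place of a simulation argument.
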